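# MULTIRATE INEXACT SOLVES FOR BOUND-CONSTRAINED CONTROL, WITH NEARLY LINEAR WORK FOR REGULARIZED LINEAR ELLIPTIC AND PARABOLIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many state and adjoint solves of each accuracy are needed to minimize $\frac12\|Su-y_d\|^2+\frac\gamma2\|u\|^2$ subject to simple bounds. The operator is available through linear approximations $S_1,\dots,S_L=S$ and their transposes, acting on nested spaces with local bases. If $\|S_\ell-S_{\ell-1}\|\le\delta_\ell$ with nonincreasing $\delta_\ell$, a deterministic interior-point algorithm uses level $\ell$ only $1+\delta_\ell/\sqrt\gamma$ times, up to logarithmic factors. It enforces the bounds without visiting the fine grid at each coarse solve. In large dimension, these counts are optimal up to logarithmic factors among deterministic black-box methods.

We apply the result to linear elliptic equations in two or three dimensions and to linear parabolic equations. Suppose that the spatial operator is symmetric, coercive and $H^2$-regular, the mesh is uniformly refined, the time step is $h^2$, and $\gamma\ge h^4$. Then the discrete control problem on $n$ cells is solved to relative accuracy $\varepsilon$ in $O(n\log^5(n/\varepsilon))$ exact arithmetic operations. The bound is uniform in $\gamma$, in the control bounds, and over all measurable control and observation regions.

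**Keywords.** optimal control, inexact solvers, interior-point algorithms, simple bounds, operator splitting, limited observation, complexity

**AMS subject classification.** 49M41, 65N55, 90C06, 90C51

## 1. Introduction

This paper is concerned with the total work needed to solve

$$
\begin{aligned}
&\text{minimize}&& F(u)=\tfrac12\|Su-y_d\|^2+\tfrac\gamma2\|u\|^2\\
&\text{subject to}&& u\in\mathcal B=\{u:\ a\le u\le b\},
\end{aligned}\tag{1.1}
$$

where $S\in\mathbb R^{n_y\times n_u}$, $\gamma>0$, and $-\infty\le a_i<b_i\le+\infty$. In optimal control, a product with $S$ is a state solve and a product with $S^\top$ is an adjoint solve. Gauss–Newton subproblems of nonlinear tracking problems with a box trust region also have this form, after a shift of $u$.

Heinkenschloss and Vicente [9] gave residual tolerances for these solves under which a trust-region interior-point SQP algorithm converges. They counted solves under mesh refinement experimentally, and left the issue of oversolving open. Behind both topics lies a quantitative question. Can most solves be made so crude that the whole optimization, bounds included, costs about as much as one accurate simulation?

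We represent inexactness by linear solvers $S_1,\dots,S_L=S$ of increasing accuracy, with $S_0=0$ and $\|S_\ell-S_{\ell-1}\|\le\delta_\ell$. Under the assumptions of Section 2, we solve (1.1) with

$$
O\big(\Lambda^3\,(1+\delta_\ell/\sqrt\gamma)\big)\tag{1.2}
$$

state and adjoint solves on level $\ell$, for all $\ell$ simultaneously. Here $\Lambda$ is $L$ plus a logarithm. Up to powers of $\Lambda$, the remaining work is the number of variables plus the sum of the dimensions of these solves.

Suppose that a solve with mesh size $h$ has error $O(h^p)$ and cost $O(h^{-q})$, with $p\le q$. Then (1.2) answers the question affirmatively, up to logarithmic factors, for every $\gamma\ge h^{2p}$. We need neither a lower bound on $S$ nor a preconditioner for $S^\top S+\gamma I$. For this reason the result covers arbitrary control and observation regions, parabolic equations, boundary control, and observation at the final time. By comparison, for an elliptic problem with $\gamma=h^4$, the standard estimate for accelerated projected gradients is $h^{-2}$ fine solves. This amounts to work of order $n^2$ in two dimensions and $n^{5/3}$ in three.

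The bounds are the main obstacle. There are about $\gamma^{-1/2}$ coarse solves, and a projection onto $\mathcal B$ after each of them would cancel the gain. We avoid these projections by coupling a splitting method, in which every level has its own clock, to an interior-point trajectory. One energy inequality for the *velocities* proves convergence. It also shows that an average slack undergoes only polylogarithmic total relative change. The fine variables can therefore be kept implicit and visited rarely.

Our model of inexactness is narrower than that of [9]: each approximate solver is a fixed linear map whose transpose is available. We treat the linear-quadratic problem and do not analyze an outer nonlinear iteration.

Convergence theories for multilevel trust-region and inexact SQP methods are given in [8], [21]. For elliptic problems without bounds, preconditioners robust in $h$ and $\gamma$ are known when control and observation cover the domain [19], [20], and for limited observation with control everywhere [15]. The choice $\gamma=h^4$ is studied in [13]. With bounds, the multigrid preconditioners of [4], [5] treat the linear systems inside an outer method and improve as $h\to0$ for fixed $\gamma$. Optimal overall cost is observed numerically in [6]. Nearly linear time is proved for bound-constrained graph Laplacian problems [1] and for programs of small treewidth [3]. We know of no earlier nearly linear bound, uniform in $\gamma\ge h^4$, for arbitrary control and observation regions, even without bounds, or for bound-constrained parabolic problems.

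Several ingredients come from earlier work. Evaluating the terms of a sum at different frequencies is the idea of sliding methods [11], [12], which take a proximal step at every innermost iteration. The telescoping sum and the balance of costs resemble multilevel Monte Carlo [7]. Our splitting is of Peaceman–Rachford type [14], and the stability of reflected variables under delay is known from teleoperation [17]. Lazy updates of the scaling go back to Karmarkar [10]. We take the hyperbolic cosine potential from [2], and the idea of an implicit iterate on a tree from [3]. The new step is a multirate scheme whose velocity estimate allows these devices to work together.

Section 2 states the assumptions and the optimality conditions. Section 3 describes the algorithm and Section 4 proves its convergence. Section 5 explains how the steps are computed and proves the complexity bounds. Section 6 treats elliptic and parabolic problems, and Section 7 lists open questions.

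Unmarked norms are Euclidean or $L^2$ norms. We count exact real operations, with unit cost for square roots, exponentials and logarithms.

## 2. Inexactness and optimality conditions

### 2.1. Representation of the inexactness

Let $N=n_u+n_y$. A *cell tree of rank $D$* is a rooted tree whose nodes are nonempty subsets of $\{1,\dots,N\}$. The root, on level $0$, is the whole set. The leaves are the singletons and lie on level $L+1$. Each node above that level is partitioned by at most $D$ children.

Each node $T$ carries a matrix $B_T$ with at most $D$ orthonormal columns in $\mathbb R^N$, all supported in $T$. The root has no columns, and a leaf has its unit vector. The bases are nested:

$$
B_T=\sum_{T'\text{ child of }T}B_{T'}E_{T'}.\tag{2.1}
$$

Only the small matrices $E_{T'}$ are stored. Piecewise polynomials on nested meshes are the standard example.

Let $n_\ell$ be the number of nodes on level $\ell$, let $V_\ell$ be the span of their columns, and let $P_\ell$ be the orthogonal projector onto $V_\ell$. A vector in $V_\ell$ is stored by its at most $Dn_\ell$ coordinates. Put

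$$
\mathcal S_\ell=\begin{pmatrix}0&S_\ell^\top\\-S_\ell&0\end{pmatrix}.
$$

Sections 2–5 use the following assumptions.

**A.1** $S_0=0$, $S_L=S$, and $\|S_\ell-S_{\ell-1}\|\le\delta_\ell$ with known numbers $\delta_1\ge\dots\ge\delta_L$.

**A.2** A cell tree of rank $D$ is given, and $\mathcal S_\ell=P_\ell\mathcal S_\ell P_\ell$ for $1\le\ell\le L$.

**A.3** A routine maps the coordinates of $v\in V_\ell$ to those of $\mathcal S_\ell v$. One use of it, that is, one state and one adjoint solve, is a *call on level $\ell$*.

Constants in operation counts depend polynomially on $D$.

### 2.2. Optimality conditions

Let $\rho_\ell$ be the least power of two with $\rho_\ell\ge1+2\delta_\ell/\sqrt\gamma$, and set

$$
M_\ell=\gamma^{-1/2}(\mathcal S_\ell-\mathcal S_{\ell-1}),\qquad M=\sum_{\ell=1}^LM_\ell .
$$

These matrices are skew-symmetric, $M_\ell=P_\ell M_\ell P_\ell$, and

$$
\|M_\ell\|\le(\rho_\ell-1)/2,\qquad 1+\|M\|\le L\rho_1.\tag{2.2}
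$$

We are given $u_0\in\mathcal B$ and $\varepsilon\in(0,\frac12]$. We seek $u\in\mathcal B$ with

$$
F(u)-F(u_*)\le\varepsilon F(u_0),\tag{2.3}
$$

where $u_*$ solves (1.1). Put $\Lambda=L+\log(N\rho_1/\varepsilon)$ and $R=\sqrt{2F(u_0)}$. We may assume $R>0$.

The vector $z_*=(\sqrt\gamma\,u_*,\ Su_*-y_d)$ has norm at most $R$. It lies in the box

$$
\mathcal Z=(\sqrt\gamma\,\mathcal B\times\mathbb R^{n_y})\cap[-2R,2R]^N,
$$

which has nonempty interior. With $c=(0,-y_d)$ we have $(I+M)z_*-c=(\gamma^{-1/2}\nabla F(u_*),0)$. Hence

$$
\big((I+M)z_*-c\big)^\top(z-z_*)\ge0\qquad\text{for all }z\in\mathcal Z.\tag{2.4}
$$

The first block of any $z\in\mathcal Z$ is $\sqrt\gamma\,u$ for a feasible $u$. By (2.2), $\sqrt{2F(u)}\le\sqrt{2F(u_*)}+L\rho_1\|z-z_*\|$. Thus (2.3) follows from

$$
\|z-z_*\|\le\varepsilon R/(3L\rho_1).\tag{2.5}
$$

We now move the origin to the center of $\mathcal Z$ and adjust $c$ so that (2.4) still holds. The center had norm at most $2R\sqrt N$, and $\|y_d\|\le(1+\|M\|)R$. The new $c$ therefore satisfies

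$$
\|c\|^2\le\mu_0:=9N(L\rho_1R)^2 .
$$

The $2N$ slacks of $\mathcal Z$ are $s=s^0+Jz$, where $J=\binom{I}{-I}$ and the two halves of $s^0$ are equal. Their multipliers are denoted by $\lambda$. We write $j\in T$ if the $j$th bound concerns a variable in $T$.

## 3. The multirate interior-point algorithm

Let $c_0$ be a sufficiently large absolute constant, and define

$$
\kappa=\frac1{2L},\qquad\theta=\frac\kappa4,\qquad k_*=\lceil c_0\Lambda\rceil,\qquad t_*=8Lk_*,\qquad\tau_\ell=\frac1{\rho_\ell},
$$

$$
\sigma=\lceil8\log(48Nt_*)\rceil,\qquad\eta=\frac1{100\sigma},\qquad\mu(t)=\mu_0e^{-\theta t}.
$$

The algorithm generates continuous piecewise linear functions $z(t)$, $\lambda(t)$ and $w_\ell(t)\in V_\ell$ of an artificial time $t\in[0,t_*]$. A dot denotes the right derivative.

### 3.1. Splitting of the levels

Write $I+M=A_0+\sum_{\ell=1}^LA_\ell$, where

$$
A_\ell=M_\ell+\kappa P_\ell,\qquad A_0=I-\kappa\sum_{\ell=1}^LP_\ell\succeq\tfrac12I .
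$$

We replace $A_\ell z$ by $\rho_\ell(P_\ell z-w_\ell)$ and maintain the equation

$$
A_0z+\sum_{\ell=1}^L\rho_\ell(P_\ell z-w_\ell)-J^\top\lambda=c(t):=\min\{t,1\}\,c.\tag{3.1}
$$

On $V_\ell$, define the reflected variable and the Cayley transform by

$$
x_\ell=2P_\ell z-w_\ell,\qquad K_\ell=(\rho_\ell I+A_\ell)^{-1}(\rho_\ell I-A_\ell).
$$

Substituting $P_\ell z=(x_\ell+w_\ell)/2$ shows that the error of the replacement is

$$
\rho_\ell(P_\ell z-w_\ell)-A_\ell z=\tfrac12(\rho_\ell I+A_\ell)(K_\ell x_\ell-w_\ell).\tag{3.2}
$$

So $w_\ell$ should follow $K_\ell x_\ell$. We use the polynomial $\tilde K_\ell=I+2\sum_{k=1}^{k_*}(-\tau_\ell A_\ell)^k$ and set

$$
w_\ell\big((k+1)\tau_\ell\big)=\tilde K_\ell\,x_\ell(k\tau_\ell),\qquad k=0,1,\dots,\tag{3.3}
$$

with linear interpolation between these times. The interpolation is essential, because we shall estimate derivatives.

**LEMMA 3.1.** *We have $\|\tilde K_\ell-K_\ell\|\le2^{1-k_*}$ and $\|\tilde K_\ell\|^2\le e^{-4\theta\tau_\ell}$.*

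*Proof.* By (2.2), $\|\tau_\ell A_\ell\|\le\frac12$. The Neumann series gives the first bound. For $v\in V_\ell$ and $x=(\rho_\ell I+A_\ell)v$, skew-symmetry gives

$$
\|x\|^2-\|K_\ell x\|^2=4\rho_\ell\kappa\|v\|^2\ge\tfrac{16}9\kappa\tau_\ell\|x\|^2 .
$$

Thus $\|K_\ell\|\le1-\frac89\kappa\tau_\ell$. For large $c_0$ we have $2^{1-k_*}\le\kappa\tau_1/3$, and then $\|\tilde K_\ell\|\le1-\kappa\tau_\ell/2\le e^{-2\theta\tau_\ell}$. ∎

### 3.2. Treatment of the bounds

For each bound we linearize complementarity at stored values $\bar s_j,\bar\lambda_j$:

$$
\frac{\dot s_j}{\bar s_j}+\frac{\dot\lambda_j}{\bar\lambda_j}=\beta_j .\tag{3.4}
$$

Centrality is measured by $\xi_j=\log(s_j\lambda_j/\mu)$. To *refresh* bound $j$ means to set

$$
\bar s_j=s_j,\qquad\bar\lambda_j=\lambda_j,\qquad\beta_j=-\sinh(\sigma\xi_j).
$$

These three numbers stay fixed until the next refresh. Differentiating (3.1) and eliminating $\dot\lambda$ gives the positive definite system

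$$
\Big(I+J^\top\operatorname{diag}(\bar\lambda_j/\bar s_j)J+\sum_{\ell=1}^L(\rho_\ell-\kappa)P_\ell\Big)\dot z
=\dot c+J^\top(\bar\lambda_j\beta_j)_j+\sum_{\ell=1}^L\rho_\ell\dot w_\ell .\tag{3.5}
$$

Each iteration *opens* some nodes of the tree. Let $t_T$ be the last time at which $T$ was opened. The displacement $\Delta_T(t)$ is defined by

$$
\Delta_T(t)^2=\sum_{j\in T}\left[\Big(\frac{s_j(t)-s_j(t_T)}{\bar s_j}\Big)^2+\Big(\frac{\lambda_j(t)-\lambda_j(t_T)}{\bar\lambda_j}\Big)^2\right].
$$

**ALGORITHM 3.1** (Multirate interior-point algorithm).

1. Set $t=0$, $z=0$, $w_\ell=0$ for all $\ell$, and $\lambda_j=\mu_0/s_j$ for all $j$.
2. While $t<t_*$ do:
   - **2.1** Open the root. Proceeding downward, open a child $T$ of an open node if
     - (a) $t$ is a multiple of $\eta$, or
     - (b) $T$ lies on a level $\ell\le L$ and $t$ is a multiple of $\tau_\ell$, or
     - (c) $\Delta_T(t)\ge\eta/(L+2)$.
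   - **2.2** Set $t_T=t$ at the open nodes. Refresh both bounds of every open leaf.
   - **2.3** For every $\ell$ such that $t$ is a multiple of $\tau_\ell$, set $\dot w_\ell=(\tilde K_\ell x_\ell(t)-w_\ell(t))/\tau_\ell$.
   - **2.4** Move with the constant velocities given by (3.4) and (3.5) until $\Delta_{\rm root}=\eta/(L+2)$ or $t$ reaches the next multiple of $\eta$ or of $\tau_1$.
3. Return the control that corresponds to $z(t_*)$.

Equation (3.1) holds at $t=0$ and is preserved. Every integer is a multiple of $\eta$ and of all $\tau_\ell$, so the algorithm does not step over $t=1$ or $t=t_*$. A multiple of $\tau_\ell$ is also a multiple of $\tau_1,\dots,\tau_{\ell-1}$. Hence all nodes on level $\ell$ are open whenever $\dot w_\ell$ changes.

**LEMMA 3.2.** *At all times $|s_j/\bar s_j-1|\le\eta$ and $|\lambda_j/\bar\lambda_j-1|\le\eta$. In particular, $s>0$ and $\lambda>0$.*

*Proof.* Let $T_0,\dots,T_{L+1}$ be the path from the root to the leaf of bound $j$. Then $t_{T_{L+1}}\le\dots\le t_{T_0}\le t$. Step 2.4 gives $\Delta_{T_0}(t)\le\eta/(L+2)$. When $T_{k-1}$ was last opened, $T_k$ was either opened or failed test (c). In both cases $\Delta_{T_k}(t_{T_{k-1}})\le\eta/(L+2)$. Adding the $L+2$ increments proves the claim. ∎

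## 4. Global convergence

In the next three lemmas, $t\le t_*$ is any time reached after finitely many iterations. We first show that the delays in (3.3) add no energy.

**LEMMA 4.1.** *We have*

$$
\int_0^t\frac1\mu\Big(\frac\theta4\sum_{\ell=1}^L\|\dot x_\ell\|^2-\dot s^\top\dot\lambda\Big)\le1 .
$$

*Proof.* Differentiate (3.1) and multiply by $\dot z$. Use $A_0\succeq\frac12I$, the inequality $\dot c^\top\dot z\le\frac12\|\dot c\|^2+\frac12\|\dot z\|^2$, and the identity $4\dot z^\top(P_\ell\dot z-\dot w_\ell)=\|\dot x_\ell\|^2-\|\dot w_\ell\|^2$. This gives

$$
\frac14\sum_\ell\rho_\ell\big(\|\dot x_\ell\|^2-\|\dot w_\ell\|^2\big)-\dot s^\top\dot\lambda\le\frac12\|\dot c\|^2.\tag{4.1}
$$

Fix $\ell$ and let $I_k=[k\tau_\ell,(k+1)\tau_\ell)$. Since $x_\ell(0)=0$, we have $\dot w_\ell=0$ on $I_0$. For $k\ge1$, (3.3) says that $\dot w_\ell$ on $I_k$ is $\tilde K_\ell$ times the mean of $\dot x_\ell$ over $I_{k-1}$. On $I_{k-1}\cup I_k$ the weight $1/\mu$ varies by a factor of at most $e^{2\theta\tau_\ell}$. Jensen's inequality and Lemma 3.1 yield

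$$
\int_{I_k}\frac{\|\dot w_\ell\|^2}\mu\le e^{-2\theta\tau_\ell}\int_{I_{k-1}}\frac{\|\dot x_\ell\|^2}\mu .
$$

Sum over all $k\ge1$ with $k\tau_\ell<t$. Since $\rho_\ell(1-e^{-2\theta\tau_\ell})\ge\theta$, we get

$$
\rho_\ell\int_0^t\frac{\|\dot x_\ell\|^2-\|\dot w_\ell\|^2}\mu\ge\theta\int_0^t\frac{\|\dot x_\ell\|^2}\mu .
$$

Now divide (4.1) by $\mu$ and integrate. The right-hand side contributes at most $\frac12e^\theta\|c\|^2/\mu_0\le1$. ∎

The term $-\dot s^\top\dot\lambda/\mu$ controls the relative speed of the slacks. Put

$$
v_j=\dot s_j/\bar s_j,\qquad\Phi_j=\sigma^{-1}\cosh(\sigma\xi_j).
$$

**LEMMA 4.2.** *Whenever $|\xi_j|\le\frac12$,*

$$
-\dot s_j\dot\lambda_j/\mu\ \ge\ 4\dot\Phi_j+\tfrac18v_j^2+\beta_j^2-1 .
$$

*Proof.* We omit the index $j$. By Lemma 3.2 and $\eta\le0.01$, the number $\omega=\bar s\bar\lambda/\mu$ lies in $[\frac12,2]$. By (3.4),

$$
-\dot s\dot\lambda/\mu=\omega v(v-\beta)\ge\tfrac\omega2(v^2-\beta^2)\ge\tfrac14v^2-\beta^2.\tag{4.2}
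$$

Let $\bar\xi$ be the value of $\xi$ at the last refresh. That refresh took place at most $\eta$ time units earlier, so Lemma 3.2 gives $\sigma|\xi-\bar\xi|\le3\sigma\eta=0.03$. The inequality $|\sinh(x+y)-\sinh x|\le(e^{|y|}-1)\cosh x$ then shows that

$$
\sinh(\sigma\xi)=-\beta+e_1,\qquad|e_1|\le0.04\,(1+|\beta|).
$$

Also $\dot\xi=\theta+v\,\bar s/s+(\beta-v)\bar\lambda/\lambda$ and $\theta\le\frac18$. Hence

$$
\dot\xi=\beta+e_2,\qquad|e_2|\le0.125+0.03|v|+0.02|\beta| .
$$

Multiplying the two expressions gives

$$
\dot\Phi\le-0.93\beta^2+0.18|\beta|+0.032|\beta||v|+0.002|v|+0.005\le-\tfrac12\beta^2+\tfrac1{32}v^2+\tfrac14 .
$$

Subtract four times this inequality from (4.2). ∎

**LEMMA 4.3.** *We have $|\xi_j(t)|\le\frac14$ for all $j$. Moreover,*

$$
\sum_{\ell=1}^L\int_0^t\frac{\|\dot x_\ell\|^2}\mu\le\mathcal E:=\frac{48Nt_*}\theta,\qquad
\sum_{j=1}^{2N}\int_0^t\Big(\frac{|\dot s_j|}{\bar s_j}+\frac{|\dot\lambda_j|}{\bar\lambda_j}\Big)\le30Nt_* .\tag{4.3}
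$$

*Proof.* The functions $\xi_j$ are continuous and vanish at $0$. As long as all $|\xi_j|\le\frac12$, Lemmas 4.1 and 4.2 give

$$
4\sum_j\Phi_j(t)+\int_0^t\Big(\frac\theta{4\mu}\sum_\ell\|\dot x_\ell\|^2+\frac{\|v\|^2}8+\|\beta\|^2\Big)\le1+\frac{8N}\sigma+2Nt\le12Nt_* .\tag{4.4}
$$

It follows that $\cosh(\sigma\xi_j)\le3\sigma Nt_*$, and therefore

$$
\sigma|\xi_j|\le\log(48Nt_*)+\log(\sigma/8)\le\sigma/4 .
$$

By continuity, $|\xi_j|$ never reaches $\frac12$, so (4.4) always holds. It contains the first bound in (4.3). The second follows from (4.4) and $|v_j|+|\beta_j-v_j|\le\frac18v_j^2+\beta_j^2+9$. ∎

**LEMMA 4.4.** *Algorithm 3.1 terminates. The total number of openings of nodes is*

$$
O\Big(\Lambda^5N+\Lambda^2\sum_{\ell=1}^L\rho_\ell n_\ell\Big).
$$

*Proof.* Consider the openings at which $\Delta_T\ge\eta/(L+2)$. Since the preceding opening of $T$, the bounds $j\in T$ have contributed at least $\eta/(L+2)$ to the second sum in (4.3). Each bound belongs to $L+2$ nodes. Hence there are at most $30(L+2)^2Nt_*/\eta$ such openings.

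All other openings are scheduled. At most $(L+2)Nt_*/\eta$ of them occur at multiples of $\eta$. At most $t_*(\rho_1+\sum_\ell\rho_\ell n_\ell)$ are caused by multiples of the $\tau_\ell$. We have $L\le\Lambda$, $t_*=O(\Lambda^2)$ and $1/\eta=O(\Lambda)$, which gives the stated bound for every finite initial part of the run. Every iteration opens the root, so the run is finite. ∎

**THEOREM 4.1.** *Under A.1–A.3, Algorithm 3.1 returns a control $u\in\mathcal B$ that satisfies (2.3).*

*Proof.* Feasibility follows from Lemma 3.2. Quantities without an argument are evaluated at $t_*$. By (3.3),

$$
K_\ell x_\ell-w_\ell=(K_\ell-\tilde K_\ell)x_\ell+\tilde K_\ell\big(x_\ell-x_\ell(t_*-\tau_\ell)\big).
$$

The Cauchy–Schwarz inequality and (4.3) give

$$
\|x_\ell\|^2\le\mathcal E\mu_0/\theta,\qquad\|x_\ell-x_\ell(t_*-\tau_\ell)\|^2\le\mathcal E\mu(t_*-1).
$$

Let $r_*=(I+M)z-c-J^\top\lambda$. From (3.1), (3.2), Lemma 3.1 and $\theta t_*=k_*$ we obtain

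$$
\|r_*\|\le L\rho_1\sqrt{\mathcal E\mu_0}\,\big(2^{1-k_*}\theta^{-1/2}+2e^{-k_*/2}\big).
$$

Lemma 4.3 also gives $\lambda^\top s\le3N\mu_0e^{-k_*}$. Let $s_*\ge0$ be the slacks of $z_*$. By skew-symmetry and (2.4),

$$
\|z-z_*\|^2\le(z-z_*)^\top\big((I+M)z-c\big)=(z-z_*)^\top r_*+\lambda^\top(s-s_*).
$$

Therefore

$$
\|z-z_*\|\le\|r_*\|+\sqrt{\lambda^\top s}\le C\,NL^4\rho_1^2\sqrt{k_*}\,e^{-k_*/2}R
$$

with an absolute constant $C$. For large $c_0$ this implies (2.5). ∎

## 5. Computation of the steps and total work

### 5.1. Implicit representation of the iterate

Step 2.4 may change every component of $z$. We show that only the open nodes and their children have to be touched.

**LEMMA 5.1.** *Apart from the products with $\tilde K_\ell$, Algorithm 3.1 can be carried out with $O(D^4)$ operations per opening of a node.*

*Proof.* Let $m_T=B_T^\top z$. System (3.5) has the form

$$
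\sum_TB_T(f_T-\alpha_T\dot m_T)=0.\tag{5.1}
$$

On a level $1\le\ell\le L$ we have $\alpha_T=\rho_\ell-\kappa>0$ and $f_T=\rho_\ell B_T^\top\dot w_\ell$. At a leaf, $\alpha_T\ge1$ is the corresponding entry of the diagonal matrix $I+J^\top\operatorname{diag}(\bar\lambda_j/\bar s_j)J$, and $f_T$ is that of $\dot c+J^\top(\bar\lambda_j\beta_j)_j$. These data change only when $T$ is open, and then its ancestors are open too. Thus all data in the subtree of $T$ have been constant since time $t_T$.

*Elimination.* Define $\pi_T$ from the root downward by

$$
\pi_{T'}=E_{T'}(\pi_T+f_T-\alpha_T\dot m_T),\qquad T'\text{ a child of }T,\tag{5.2}
$$

where the vectors at the root are empty. By (2.1), $B_T\pi_T$ is the restriction to $T$ of the terms of (5.1) that belong to strict ancestors of $T$. We claim that

$$
\dot m_T=g_T+H_T\pi_T,\tag{5.3}
$$

where $g_T$ and $H_T\succeq0$ depend only on the data in the subtree of $T$.

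At a leaf, (5.1) gives $g_T=f_T/\alpha_T$ and $H_T=1/\alpha_T$. At any other node, $\dot m_T=\sum E_{T'}^\top\dot m_{T'}$, summed over the children. Put $\hat g=\sum E_{T'}^\top g_{T'}$ and $\hat H=\sum E_{T'}^\top H_{T'}E_{T'}$. Then (5.2) gives (5.3) with

$$
H_T=(I+\alpha_T\hat H)^{-1}\hat H,\qquad g_T=(I+\alpha_T\hat H)^{-1}(\hat g+\hat Hf_T).\tag{5.4}
$$

*Motion of a subtree.* Let

$$
\chi_T(t)=\Big(t-t_T,\ \int_{t_T}^t\pi_T\Big),
$$

a vector with at most $D+1$ components. Integrating (5.3) and (5.2) gives

$$
m_T(t)=m_T(t_T)+(g_T\ \ H_T)\chi_T(t),\qquad\chi_{T'}(t)=\chi_{T'}(t_T)+\Gamma_{T'}\chi_T(t),\tag{5.5}
$$

where

$$
\Gamma_{T'}=\begin{pmatrix}1&0\\E_{T'}(f_T-\alpha_Tg_T)&E_{T'}(I-\alpha_TH_T)\end{pmatrix}.
$$

At a leaf, (3.4) and (5.5) show that the increments of the slacks and multipliers are linear in the increment of $\chi_T$. By induction the same holds at every node. Hence $\Delta_T^2=\chi_T^\top Q_T\chi_T$, where $Q_T$ is explicit at a leaf and otherwise

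$$
Q_T=\sum_{T'}\Gamma_{T'}^\top Q_{T'}\Gamma_{T'}.\tag{5.6}
$$

*One iteration.* At each node $T$ we store its data, $m_T(t_T)$, $g_T$, $H_T$ and $Q_T$. For each child we also store $\Gamma_{T'}$ and $\chi_{T'}(t_T)$.

At the root, $\chi$ is the elapsed time. Going downward, (5.5) gives $\chi$ at all children of open nodes, which suffices for test (c). It gives the slacks and multipliers at open leaves for Step 2.2. It also gives the coordinates $m_T$ of $P_\ell z$ for Step 2.3.

We store the new values of $m_T$ and $\chi$, resetting $\chi$ to zero at the open nodes. After Step 2.3 we recompute (5.4), the matrices $\Gamma_{T'}$, and (5.6) at the open nodes, going upward. The scalar $Q_{\rm root}$ then determines the length of Step 2.4, which only advances $t$. All this costs $O(D^4)$ per open node.

A final downward pass recovers $z(t_*)$. It costs no more than the first iteration, in which every node is open. ∎

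### 5.2. Complexity

**THEOREM 5.1.** *Under A.1–A.3, a control $u\in\mathcal B$ satisfying (2.3) is computed deterministically with*

$$
O\big(\Lambda^3(1+\delta_\ell/\sqrt\gamma)\big)\quad\text{calls on level }\ell,\qquad\ell=1,\dots,L,
$$

*and*

$$
O\Big(\Lambda^5N+\Lambda^3\sum_{\ell=1}^Ln_\ell\,(1+\delta_\ell/\sqrt\gamma)\Big)
$$

*further operations.*

*Proof.* The preparation in Section 2.2 takes two calls on level $L$ and $O(N)$ operations. The algorithm applies $\tilde K_\ell$ exactly $\rho_\ell t_*$ times. This takes $\rho_\ell t_*k_*=O(\Lambda^3\rho_\ell)$ products with $A_\ell$. Each product uses one call on level $\ell$, one on level $\ell-1$ if $\ell>1$, and $O(n_\ell)$ operations, by (2.1). Since $\rho_{\ell+1}\le\rho_\ell=O(1+\delta_\ell/\sqrt\gamma)$, the first bound follows. Lemmas 4.4 and 5.1 bound the remaining work, and Theorem 4.1 gives the accuracy. ∎

**COROLLARY 5.1.** *Assume in addition that $0<p\le q$, $\delta_\ell=O(2^{-p\ell})$, $n_\ell=O(2^{q\ell})$, and that a call on level $\ell$ costs $O(\Lambda2^{q\ell})$. Put $n=2^{qL}$. For all $\gamma\ge2^{-2pL}$, the total work is $O(n\log^5(n/\varepsilon))$.*

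*Proof.* We have $N\le Dn_L=O(n)$ and $\rho_\ell=O(2^{p(L-\ell)})$. Hence $\Lambda=O(\log(n/\varepsilon))$ and $\sum_\ell\rho_\ell2^{q\ell}=O(Ln)$. Apply Theorem 5.1. ∎

To see that the numbers of calls are nearly optimal, we use a classical result of Nemirovsky [16]. There is an absolute constant $c_1>0$ with the following property. Suppose that a deterministic method is given a right-hand side and makes at most $k\ge1$ products with a square matrix $A$ or its transpose. If the order of $A$ is at least $k/c_1$, there are $A$ and $x$ with $\|A\|\le1$ and $\|x\|\le1$ such that, for the right-hand side $Ax$, the output $u$ satisfies $\|Au-Ax\|\ge c_1/k$.

**PROPOSITION 5.1.** *Fix a level $\ell$ with $\delta_\ell>0$. Suppose that $V_\ell$ is the product of a control space and an observation space, each of dimension at least $n'$, and that $\varepsilon\le\gamma/\delta_\ell^2$. Consider a deterministic method that accesses the operators only through calls and attains (2.3) on all problems satisfying A.1–A.3. If it makes at most $k\ge1$ calls on the levels $\ell,\dots,L$, then*

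$$
k\ge\tfrac{c_1}3\min\{n',\ \delta_\ell/\sqrt\gamma\}.
$$

*Proof.* Suppose that $n'\ge2k/c_1$, since otherwise there is nothing to prove. Take no bounds, $u_0=0$, $S_j=0$ for $j<\ell$, and $S_j=\delta_\ell A$ for $j\ge\ell$. Here $A$ acts between $n'$-dimensional subspaces of the two factors. Let $y_d=\delta_\ell Ax$. The method makes at most $2k$ products with $A$ or $A^\top$, and we choose $A$ and $x$ by the quoted result.

We have $F(u_*)\le F(x)\le\gamma/2$ and $\varepsilon F(0)\le\gamma/2$. So (2.3) gives $F(u)\le\gamma$, and therefore $\delta_\ell c_1/(2k)\le\sqrt{2\gamma}$. ∎

This lower bound concerns the class of all hierarchies, not a particular differential equation.

## 6. Elliptic and parabolic control problems

### 6.1. The state equations

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a Lipschitz polytope. Let $\mathsf a$ be the bilinear form of a second-order operator with Dirichlet or Robin boundary conditions. We assume that $\mathsf a$ is symmetric, bounded and coercive on $H_0^1(\Omega)$ or $H^1(\Omega)$, respectively.

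Uniform refinement of a fixed simplicial mesh gives shape-regular meshes of size proportional to $h_\ell=2^{-\ell}$. Let $X_\ell$ be the nested spaces of continuous piecewise linear functions, and put $h=h_L$. Let $\mathcal G$ and $\mathcal G_\ell$ be the exact and the Galerkin solution operators on $L^2(\Omega)$. We assume

$$
\|\mathcal G-\mathcal G_\ell\|\le Ch_\ell^{\,r}\qquad\text{for some }0<r\le2.\tag{6.1}
$$

By the Aubin–Nitsche argument, $r=2$ under $H^2$-regularity. This holds, for instance, for Dirichlet conditions, convex $\Omega$ and Lipschitz coefficients.

In the *elliptic case* we take $d\in\{2,3\}$. The cells are the simplices. We put $q=d$, $W_\ell=X_\ell$, $\mathcal K=\mathcal G$ and $\mathcal K_\ell=\mathcal G_\ell$.

In the *parabolic case*, $y=\mathcal Kf$ solves

$$
(\partial_ty,v)+\mathsf a(y,v)=(f,v)\quad\text{for }0<t\le1,\qquad y(0)=0 .
$$

The space $W_\ell$ consists of the $X_\ell$-valued functions that are constant on the time intervals $((k-1)h_\ell^2,kh_\ell^2]$. The function $\mathcal K_\ell f\in W_\ell$ is the implicit Euler solution, with $f$ averaged over each interval. The cells are products of intervals and simplices, and $q=d+2$.

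In both cases $W_{\ell-1}\subset W_\ell$, and level $\ell$ has $O(2^{q\ell})$ cells.

**LEMMA 6.1.** *In both cases $\|\mathcal K-\mathcal K_\ell\|\le Ch_\ell^{\,r}$.*

*Proof.* Only the parabolic case needs proof. The estimate is standard, and we include a short argument. Let $\bar y=\mathcal K_\ell f$, let $\hat y$ be its piecewise linear interpolant in time, and let $\bar f$ be the averaged source. Then

$$
y=\mathcal G(f-\partial_ty),\qquad\bar y=\mathcal G_\ell(\bar f-\partial_t\hat y).
$$

Testing the equations with $\partial_ty$ and $\partial_t\hat y$ gives $\|f-\partial_ty\|\le\|f\|$ and $\|\partial_t\hat y\|\le\|f\|$.

Put $\phi(t)=\int_0^t(f-\bar f)$, $e=\hat y-y+\phi$ and $g=\hat y-\bar y+\phi$. Since $\phi$ vanishes at the time nodes, $\|g\|\le2h_\ell^2\|f\|$. The two equations above give

$$
\mathcal G_\ell\,\partial_te+e=g+(\mathcal G_\ell-\mathcal G)(f-\partial_ty).
$$

Multiply by $e$ and integrate. The first term is nonnegative because $e(0)=0$ and $\mathcal G_\ell\succeq0$. Thus $\|e\|\le\|g\|+Ch_\ell^r\|f\|$. The claim follows from $\bar y-y=e-g$. ∎

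### 6.2. Control and observation

We assign common faces so that the cells form nested disjoint partitions. Control and observation are described by nonnegative measures $\nu_c$ and $\nu_o$. For every cell $T$ on every level $\ell$ we assume

$$
\nu_c(T)\le Ch_\ell^{-\alpha_c}|T|,\qquad\nu_o(T)\le Ch_\ell^{-\alpha_o}|T|,\qquad p:=r-\tfrac12(\alpha_c+\alpha_o)>0,\tag{6.2}
$$

with $\alpha_c,\alpha_o\ge0$. Lebesgue measure on any measurable set has exponent $0$ and $C=1$. Surface measure on a part of the spatial boundary has exponent $1$. Observation at the final time has exponent $2$.

Controls are functions in $L^2(\nu_c)$ that are constant on the finest cells, with arbitrary bounds $a_i<b_i$ on their values. The function $\mathcal K_\ell f$ depends only on the functional that $f$ induces on $W_\ell$. We may therefore define $S_\ell u\in L^2(\nu_o)$ as the discrete state with source $v\mapsto\int uv\,d\nu_c$. The problem is to minimize

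$$
F(u)=\frac12\int(S_Lu-y_d)^2\,d\nu_o+\frac\gamma2\int u^2\,d\nu_c\qquad\text{subject to }a\le u\le b.\tag{6.3}
$$

The input consists of the mass and stiffness matrices, the constants in the assumptions, and moments on the finest cells. We need the moments of degree at most two of $\nu_c$ and $\nu_o$, and those of degree at most one of $y_d\,\nu_o$.

**LEMMA 6.2.** *We have $\|S_\ell-S_{\ell-1}\|\le Ch_\ell^{\,p}$.*

*Proof.* On each cell $T$ of level $\ell$, a function $v\in W_\ell$ is affine, so $\sup_Tv^2\le C|T|^{-1}\int_Tv^2$. By (6.2),

$$
\|v\|_{L^2(\nu_c)}\le Ch_\ell^{-\alpha_c/2}\|v\|,\qquad\|v\|_{L^2(\nu_o)}\le Ch_\ell^{-\alpha_o/2}\|v\|.
$$

Let $f\in W_\ell$ represent the source functional on $W_\ell$. The first inequality gives $\|f\|\le Ch_\ell^{-\alpha_c/2}\|u\|_{L^2(\nu_c)}$. For $\ell\ge2$, nestedness gives $(S_\ell-S_{\ell-1})u=(\mathcal K_\ell-\mathcal K_{\ell-1})f\in W_\ell$. Apply the second inequality and Lemma 6.1. For $\ell=1$, use the boundedness of $\mathcal K_1$. ∎

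**THEOREM 6.1.** *In the setting of Section 6.1, assume (6.1) and (6.2), and let $n$ be the number of finest cells. For every $\gamma\ge h^{2p}$, a feasible control that satisfies (2.3) for problem (6.3) is computed deterministically in*

$$
O\big(n\log^5(n/\varepsilon)\big)
$$

*operations, all state and adjoint solves included. The constant depends only on the initial mesh, on $\mathsf a$, and on the constants in (6.1) and (6.2).*

*Proof.* We verify the hypotheses of Corollary 5.1.

*The tree.* As observation space take the functions in $L^2(\nu_o)$ that, on each finest cell, are affine functions of the space variable. Projecting $y_d$ onto this space lowers $F$ by a constant, which only strengthens (2.3). Choose orthonormal bases for controls and observations cell by cell, and discard cells that carry no variable. Then (6.3) has the form (1.1).

The cells on all levels, together with a root and the individual variables, form a tree of bounded degree. For a cell $T$, let the columns of $B_T$ span the product of two spaces. The first consists of the $L^2(\nu_c)$-projections onto the controls of the spatially affine functions on $T$. The second consists of these affine functions themselves, viewed in $L^2(\nu_o)$.

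The product has dimension at most $2(d+1)$, and its restriction to a child lies in the space of the child. This gives (2.1). Orthogonalization from the leaves upward produces the matrices $E_T$, and the maps from affine functions to coordinates, in $O(n)$ operations.

The load vector on level $\ell$ is determined by the level-$\ell$ coordinates of $u$. Every function in $W_\ell$ lies in the observation factor of $V_\ell$. Hence A.2 holds, whatever linear map takes loads to states. Both conversions and their transposes cost $O(2^{q\ell})$.

*The solvers.* Replace every linear solve by a fixed number of preconditioned Richardson steps started from zero. In the elliptic case use the BPX preconditioner. It has linear cost and is spectrally equivalent to the inverse stiffness matrix, uniformly in $\ell$ [18]. In the parabolic case the matrix of a time step has bounded condition number, because the step is $h_\ell^2$.

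The resulting operator $\tilde S_\ell$ is linear. Its transpose is applied by performing the transposed operations in reverse order. Exact time steps are nonexpansive in $L^2$, and all other factors involved are polynomial in $n$. Therefore $O(\log(n/\varepsilon))$ Richardson steps per system ensure

$$
\|\tilde S_\ell-S_\ell\|\le\varepsilon h^p/20\qquad\text{for all }\ell .
$$

By Lemma 6.2, the operators $\tilde S_\ell$ satisfy A.1–A.3 with $\delta_\ell=Ch_\ell^p$. Also $p\le2\le q$. Apply Corollary 5.1, with accuracy $\varepsilon/4$, to the objective $\tilde F$ defined by $\tilde S_L$.

*The perturbation.* Since $\sqrt\gamma\ge h^p$, we have $|\tilde F^{1/2}-F^{1/2}|\le\frac\varepsilon{20}F^{1/2}$ everywhere. The computed control therefore satisfies

$$
F(u)\le\Big(\frac{1+\varepsilon/20}{1-\varepsilon/20}\Big)^2\Big(F(u_*)+\frac\varepsilon4F(u_0)\Big)\le F(u_*)+\varepsilon F(u_0).\qquad∎
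$$

Table 6.1 lists the principal cases. Its first and third rows contain linear counterparts of the two test problems of [9].

**TABLE 6.1.** *Ranges of $\gamma$ covered by Theorem 6.1 when $r=2$. Boundary control refers to Robin conditions.*

| Equation | Control | Observation | Range |
|---|---|---|---|
| elliptic or parabolic | any measurable set | any measurable set | $\gamma\ge h^4$ |
| elliptic or parabolic | boundary | any measurable set | $\gamma\ge h^3$ |
| elliptic or parabolic | boundary | boundary | $\gamma\ge h^2$ |
| parabolic | any measurable set | final time | $\gamma\ge h^2$ |
| parabolic | boundary | final time | $\gamma\ge h$ |

Smaller parameters, including $\gamma=0$, can be treated at the same cost to a limited accuracy. Let $0\le\gamma<h^{2p}$, and let $u_*$ be any minimizer of (6.3). Applying Theorem 6.1 with the parameter $h^{2p}$ gives

$$
\tfrac12\|S_L(u-u_*)\|^2\le F(u)-F(u_*)\le\tfrac12h^{2p}\|u_*\|^2+\varepsilon\big(F(u_0)+\tfrac12h^{2p}\|u_0\|^2\big).
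$$

The first inequality is a consequence of the optimality of $u_*$. Apart from the term in $\varepsilon$, the optimal observation is thus found to within $h^p\|u_*\|$. This is the order of the discretization estimate in Lemma 6.2.

## 7. Conclusions and future work

Under A.1–A.3, a solver that improves on its predecessor by $\delta$ is needed only about $1+\delta/\sqrt\gamma$ times. Up to logarithmic factors, the bounds add work proportional to the number of variables and to the dimensions of these solves. For the elliptic and parabolic problems of Section 6 with $\gamma\ge h^{2p}$, the optimization therefore costs as much as polylogarithmically many simulations. No assumption on the active set or on strict complementarity is used.

Several questions remain. We have not implemented the algorithm or analyzed rounding errors, and its constants are not tuned. We do not obtain nearly linear work at arbitrary accuracy when $\gamma$ is far below $h^{2p}$. The proof relies on the skew-symmetry of each $M_\ell$, so it does not cover Krylov solvers whose state and adjoint errors are unrelated, which is the loss of symmetry observed in [9]. Finally, it would be valuable to combine Theorem 5.1 with a trust-region SQP iteration and to bound the total work for nonlinear state equations.
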